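\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\trans}{^{\top}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trav}{trav}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
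\newtheorem{assumption}{Assumption}
\renewcommand\theassumption{A\arabic{assumption}}

\begin{document}

\title{\textbf{How to Escape Plateaus in Almost Polynomial Time}\\[4pt]
\large The Smoothed Complexity of Coordinate Descent and of FLIP for Max-Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study coordinate descent on non-convex objectives made of pairwise terms, where each of the $n$ variables takes a fixed number of values. The basic case is the FLIP algorithm for Max-Cut. In the worst case it needs exponentially many steps to reach a local optimum. We prove that if the coefficients are independent with densities at most $\phi$ on $[-1,1]$, then the longest run, over all starting points and all rules for choosing coordinates, has expected length $\phi\, n^{O(\log\log n)}$. The best previous bound for Max-Cut on general graphs was $\phi\, n^{O(\sqrt{\log n})}$. For maximum degree $D$ our bound is $\phi\, n^{8}D^{O(\log\log n)}$. This is polynomial for all graphs of degree $n^{O(1/\log\log n)}$, where earlier work reached degree $O(\log n)$.

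The result also covers Max-$k$-Cut, network coordination games, and convergence to exact local minima of box-constrained quadratics with non-positive diagonal. The proof replaces the rank and union bound argument of earlier work by a recursion that can use the same random coefficient many times, at many time scales.
\end{abstract}

\section{Introduction}

Coordinate descent minimizes a function $f$ of $n$ variables by repeating a single operation:
\begin{equation*}
\text{find } \x^{t+1} \text{ that differs from } \x^t \text{ in one coordinate and has } f(\x^{t+1})<f(\x^t).
\end{equation*}
It appears as the FLIP algorithm for Max-Cut, as the dynamics of Hopfield networks \citep{hopfield}, as iterated conditional modes for Markov random fields \citep{besag}, and as better-response dynamics in network coordination games. In the standard forms of all these examples, $f$ is a sum of terms that involve at most two variables.

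Any descent method is easy to analyze while it makes progress: if $f$ has range $\Delta$, at most $\Delta/\epsilon$ steps can decrease it by $\epsilon$. The difficulty lies where progress is slow. For smooth unconstrained problems, \citet{jin} dealt with one cause of slow progress, strict saddle points. They showed that gradient descent with occasional random perturbations finds approximate second-order stationary points almost as fast as first-order ones. This yields local minima when $f$ has a quantitative strict saddle property. They asked whether comparable guarantees hold under constraints.

Under constraints, even quadratics have a second cause of slow progress: \emph{plateaus}, meaning long descending paths along which $f$ hardly changes. Minimizing a quadratic form with zero diagonal over the box $[-1,1]^n$ is weighted Max-Cut, and finding a local optimum is PLS-complete \citep{schaffer}. The same hardness applies to highly accurate second-order stationary points \citep[Proposition B.1]{kontogiannis}. FLIP can take exponential time even on graphs of degree four \citep{monien}. So perturbing the \emph{iterates} cannot give a polynomial bound, unless every PLS problem has a randomized polynomial-time algorithm.

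The known hard instances, however, rely on finely tuned coefficients. It is therefore natural to perturb the \emph{data}, as in the smoothed analysis of \citet{spielman}, and to ask: \textbf{After a small random perturbation of the coefficients, does plain coordinate descent reach an exact local minimum in an (almost) polynomial number of steps?} For Max-Cut, a polynomial bound on all graphs is a well-known open problem. The best general bound known to us is $\phi\, n^{O(\sqrt{\log n})}$ \citep{chen}, where $\phi$ bounds the densities of the coefficients.

\begin{algorithm}[t]
\caption{Coordinate Descent (Meta-algorithm)}\label{algo:cd}
\begin{algorithmic}
\WHILE{changing one coordinate of $\x$ can strictly decrease $f(\x)$}
\STATE make any such change
\ENDWHILE
\STATE \textbf{return} $\x$
\end{algorithmic}
\end{algorithm}

We prove that Algorithm~\ref{algo:cd} stops after $\phi\, n^8 D^{O(\log\log n)}$ steps in expectation, when each variable interacts with at most $D$ others. The starting point and every choice of the algorithm may be made by an adversary who sees the perturbed coefficients. This settles the polynomial bound for all graphs of degree $n^{O(1/\log\log n)}$. For denser graphs we fall short of a polynomial, by a factor $\log\log n$ in the exponent.

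\subsection{Our Contributions}

\begin{itemize}
\item On every graph, the smoothed complexity of FLIP is $\phi\, n^{O(\log\log n)}$. The exponent is exponentially smaller than the previous $O(\sqrt{\log n})$.
\item On every graph of maximum degree $n^{O(1/\log\log n)}$, for example $2^{(\log n)^{0.99}}$, it is $\phi\cdot\poly(n)$. The previous degree threshold was $O(\log n)$.
\item Both bounds hold for all pairwise objectives with a fixed number of values per variable (Theorem~\ref{thm:main}). They also apply to a full-gradient iteration for quadratics over the box (Section~\ref{sec:example}).
\item The proof bounds a weighted count of slow runs for \emph{typical} coefficients, instead of bounding its expectation. This lets one variable contribute many times, even if it imposes the same linear constraint each time (Section~\ref{sec:sketch}).
\end{itemize}

\subsection{Related Work}

Table~\ref{tab:main} lists the bounds for FLIP. Earlier results fall into three groups.

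\begin{table}[t]
\centering
{\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccc}
\toprule
\textbf{Reference} & \textbf{Graphs} & \textbf{Steps}\\
\midrule
\citet{etscheid} & all & $\phi\, n^{O(\log n)}$\\
\citet{chen} & all & $\phi\, n^{O(\sqrt{\log n})}$\\
\textbf{This work} & all & $\phi\, n^{O(\log\log n)}$\\
\midrule
\citet{elsasser} & degree $O(\log n)$ & polynomial\\
\citet{schwartzman} & arboricity $O(\log^{1-\gamma} n)$, $\gamma>0$ & polynomial\\
\citet{angel,bibak} & complete & polynomial\\
\textbf{This work} & degree $n^{O(1/\log\log n)}$ & polynomial\\
\bottomrule
\end{tabular}}
\caption{Smoothed bounds for FLIP with an arbitrary starting point and pivot rule.}
\label{tab:main}
\end{table}

\medskip\noindent\textbf{General graphs:}
\citet{etscheid} introduced the method on which later work is based. The gains of two consecutive moves of one vertex add up to a linear form in the weights that does not involve the vertices that stay still. One finds many linearly independent forms of this kind and takes a union bound over sequences of moves. They find the forms in a single block of the sequence, which loses a factor $\log n$ in the exponent. \citet{angel} showed that the underlying combinatorial lemma is tight. \citet{chen} reduced the loss to $\sqrt{\log n}$ by passing to subsequences. We use the same linear forms, and our Lemma~\ref{lem:parse} applies a pigeonhole argument over scales like that of \citet{etscheid} to the scales themselves. We do not use linear independence.

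\medskip\noindent\textbf{Special graphs:}
\citet{elsasser} treated logarithmic degree with Gaussian noise. \citet{giannakopoulos} gave a bound $\phi\, 2^D\poly(n)$ for general densities, and \citet{schwartzman} gave bounds in terms of arboricity. For complete graphs, where every pair of vertices receives noise, \citet{angel} proved a polynomial bound with high probability, later improved by \citet{bibak}. Our theorem does not imply the polynomial bounds for complete graphs or for small arboricity.

\medskip\noindent\textbf{Other objectives and moves:}
For fixed $k$ and general graphs, bounds of the form $n^{O(\log n)}$ are known for Max-$k$-Cut \citep{bibak} and for network coordination games \citep{boodaghians}. From \citet{bibak} we take the idea of summing gains until a variable returns to an earlier value. The restriction to single-coordinate moves matters: \citet{michel} proved a superpolynomial smoothed lower bound when up to three vertices may move at once.

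\section{Preliminaries}

\subsection{Notation}

Vectors are bold lower-case letters and matrices are bold upper-case letters. We write $[n]=\{1,\dots,n\}$, and $\log$ is to base two. Throughout, $n,k,D\ge2$ are integers. The notation $O(\cdot)$ hides absolute constants, except that it may depend on $k$ when $k$ is said to be fixed.

\subsection{Coordinate Descent}

\begin{definition}\label{def:pairwise}
A \textbf{pairwise objective} is a function $f:[k]^n\to\mathbb{R}$ of the form
\begin{equation*}
f(\x)=\sum_{e\in E} w_e\, g_e(\x)+\sum_{i\in[n]} u_i(x_i).
\end{equation*}
Here $E$ is a finite set of \textbf{terms}. Each term $e$ has two distinct endpoints in $[n]$, a real weight $w_e$, and an integer-valued function $g_e$ that depends only on the coordinates at its endpoints. Different terms may have the same endpoints. The \textbf{interaction graph} $G$ joins $i$ and $j$ if they are the endpoints of some term.
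\end{definition}

Weighted Max-Cut has $k=2$, $u_i=0$, and one term $g_e(\x)=-\mathbf{1}[x_i\ne x_j]$ for each edge $e=\{i,j\}$.

\begin{definition}
A \textbf{descent sequence} of length $T$ is a sequence $\x^0,\dots,\x^T$ in which consecutive points differ in exactly one coordinate and $f(\x^0)>f(\x^1)>\dots>f(\x^T)$.
\end{definition}

Every run of Algorithm~\ref{algo:cd} is a descent sequence. A bound on the longest descent sequence therefore covers every starting point and every pivot rule.

\section{Main Result}

We use the standard bounded-density model of smoothed analysis.

\begin{assumption}\label{as:main}
The function $f$ is a pairwise objective whose interaction graph has maximum degree at most $D$. The terms and the functions $g_e$ are fixed. The weights $w_e$ are independent, and each has a density bounded by $\phi$.
\end{assumption}

For example, adding independent Gaussian noise of standard deviation $\sigma$ to arbitrary weights gives $\phi\le1/\sigma$. Pairs of variables that do not interact receive no noise. The functions $u_i$ are arbitrary and need not be perturbed.

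\begin{theorem}\label{thm:main}
Let $f$ satisfy \ref{as:main}, and put
\begin{equation*}
\lambda=\lceil\log\log(4kn^2)\rceil,\qquad \beta=(6kD)^{128k\lambda}.
\end{equation*}
For any $\Delta>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every descent sequence along which $f$ decreases by at most $\Delta$ has length at most
\begin{equation*}
4kn^2+112\,k^2n^6\beta\cdot\frac{\phi\Delta}{\delta}.
\end{equation*}
If $\max f-\min f\le\Delta$ almost surely, then the longest descent sequence has expected length at most
\begin{equation*}
4kn^2+112\,k^2n^6\beta\,\phi\Delta\,(1+n\ln k).
\end{equation*}
\end{theorem}

The bound is linear in the function gap $\Delta$ and in the inverse noise level $\phi$. For fixed $k$ we have $\beta=D^{O(\log\log n)}$, and this is the only factor that can be superpolynomial. The constants have not been optimized.

The reason behind Theorem~\ref{thm:main} is that a perturbed objective has no long plateaus. We show that, with high probability, \emph{every} stretch of $4kn^2$ descent steps decreases $f$ by at least $1/(\phi\beta\poly(n,k))$.

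\subsection{Local Max-Cut}

If the edge weights lie in $[-1,1]$, then $\phi\ge1/2$ and we may take $\Delta=|E|\le nD/2$. Substituting into Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor:maxcut}
Let $G$ be a graph with $n$ vertices and maximum degree at most $D$. Let its edge weights be independent, with densities on $[-1,1]$ bounded by $\phi$. Then the longest run of FLIP has expected length at most $\phi\, n^8D^{O(\log\log n)}$. In particular, the expected length is
\begin{enumerate}
\item at most $\phi\, n^{O(\log\log n)}$ for every graph, and
\item at most $\phi\cdot\poly(n)$ if $D\le n^{O(1/\log\log n)}$.
\end{enumerate}
\end{corollary}

\subsection{Variables with More Than Two Values}

Max-$k$-Cut has the same terms as Max-Cut, with $x_i\in[k]$. In a network coordination game, the two players on an edge $\{i,j\}$ both receive a payoff $w_{ij}(x_i,x_j)$. A better response strictly increases the sum of the edge payoffs. The negative of this sum is a pairwise objective, with one term $-\mathbf{1}[x_i=a,\ x_j=b]$ for each entry of each payoff table. In both problems we may take $\Delta=nD$.

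\begin{corollary}\label{cor:games}
Fix $k$, and consider Max-$k$-Cut or a network coordination game with $k$ strategies, on a graph of maximum degree at most $D$. Let the edge weights or payoff entries be independent, with densities on $[-1,1]$ bounded by $\phi$. Then the longest sequence of improving moves has expected length at most $\phi\, n^8D^{O(\log\log n)}$. In particular, better-response dynamics reach an exact pure Nash equilibrium within this expected number of steps.
\end{corollary}

\section{Example --- Quadratics over the Box}\label{sec:example}

We now return to the constrained continuous problem
\begin{equation}\label{eq:box}
\min_{\x\in[-1,1]^n} f(\x)=\frac12\x\trans\Q\x+\bb\trans\x,
\end{equation}
where $\Q$ is symmetric.

\begin{assumption}\label{as:box}
The graph $G$ has maximum degree at most $D$ and no isolated vertex. The entries $Q_{ij}=Q_{ji}$ on its edges are independent, with densities on $[-1,1]$ bounded by $\phi$. All other off-diagonal entries are zero. The numbers $Q_{ii}\in[-D,0]$ and $b_i\in[-1,1]$ are fixed.
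\end{assumption}

Since $f$ is concave in each coordinate, any point can be moved to a corner of the box in $n$ coordinate steps without increasing $f$. We may therefore start at a corner. Besides Algorithm~\ref{algo:cd} on the corners, we consider the full-gradient iteration
\begin{equation}\label{eq:sign}
\x^{t+1}=-\sign\big(\nabla f(\x^t)\big).
\end{equation}
This is the Frank--Wolfe method with unit steps, and the limit of projected gradient descent for large step sizes. It is also the synchronous update of a Hopfield network.

\begin{theorem}\label{thm:box}
Under \ref{as:box} there is a random variable $T$ with $\E T\le\phi\, n^8D^{O(\log\log n)}$ such that, almost surely, the following hold for every starting corner.
\begin{enumerate}
\item Every run of Algorithm~\ref{algo:cd} on the corners stops within $T$ steps, at a strict local minimum of \eqref{eq:box}.
\item The iteration \eqref{eq:sign} satisfies $\x^{t+1}=\x^{t-1}$ for some $t\le T$. If $\Q\preceq0$, then $\x^t$ is a strict local minimum of \eqref{eq:box}.
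\end{enumerate}
\end{theorem}

The local minimum is exact, and no strict saddle property is assumed. The proof is in Appendix~\ref{app:box}.

\section{Proof Sketch for Theorem~\ref{thm:main}}\label{sec:sketch}

We describe the argument for $k=2$. Complete proofs are in Appendix~\ref{app:main}.

\subsection{From Plateaus to Linear Constraints}

Record a stretch of $\ell$ steps as a \textbf{word} that lists the moves. Two consecutive moves of a variable $i$ return it to its old value, and we call them a \textbf{cycle}. Together they decrease $f$ by $\la\bc,\w\ra$, where the integer vector $\bc$ can be read off the word. If the whole stretch decreases $f$ by at most $\epsilon$, then every cycle satisfies
\begin{equation}\label{eq:slow}
0<\la\bc,\w\ra\le\epsilon.
\end{equation}
Each such constraint holds with probability at most $\phi\epsilon$.

There are $n^{O(\ell)}$ words, so a union bound with $\epsilon=1/\poly(n)$ needs $\Omega(\ell)$ linearly independent cycles. A long word does have $\Omega(\ell)$ cycles, but they occur at different time scales. A short block misses the cycles of variables that move rarely. In a long block, a variable that moves often may produce the same vector $\bc$ again and again.

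\subsection{Main Lemma: Using the Same Randomness Many Times}

Split the word recursively into two pieces, down to single moves. We call this a \textbf{parse tree}. A \textbf{test} is a pair $(I,i)$ in which $I$ is a minimal node that contains a cycle of $i$. A variable can have many tests, in disjoint parts of the word, and their vectors may coincide. Our main lemma (Lemma~\ref{lem:main}) says that they can nevertheless be counted as if they were independent.

To see why, weight each parsed word by a factor $\beta$ for every test that satisfies \eqref{eq:slow}, and by zero if some test fails. Let $Z_\ell$ be the suitably normalized total weight of words of length $\ell$. The expectation of $Z_\ell$ can be huge, because one unlikely coincidence may be rewarded many times. So we bound $Z_\ell$ for typical $\w$ instead.

For fixed $\w$, the weight of a word is the product of the weights of its two pieces and the factors of the tests at the root. If $i$ has a test at the root, then neither piece has a test of $i$. After a standard random restriction of the variables that may be tested, the remaining factors do not depend on the weights assigned to $i$. Markov's inequality over these weights alone shows that, except with probability $\beta\phi\epsilon$, including the root test of $i$ does not increase the total. Only polynomially many such events are needed. When they all hold, $Z_\ell\le4^\ell$. Hence a word on a plateau has only $O(\ell\log n/\log\beta)$ tests.

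Two combinatorial steps finish the proof. First, moves of non-adjacent variables commute. A depth-first search reorders them so that consecutive moves are close in $G$ on average (Lemma~\ref{lem:reorder}). This replaces $\log n$ by $\log D$.

Second, every long word has a parse tree with $\Omega(\ell/\log\log\ell)$ tests (Lemma~\ref{lem:parse}). The balanced tree fails only if the gaps between the moves of a typical variable keep growing or keep shrinking. Gaps that grow by factors of about $2^g$ are handled by a tree that cuts each block into about $2^{2g}$ parts and removes them one at a time from the left. It suffices to know $g$ up to a factor of two, so there are only $O(\log\log\ell)$ trees to try. Comparing the two bounds on the number of tests gives $\beta=D^{O(\log\log n)}$.

\section{Conclusion}

A single random perturbation of the coefficients removes all long plateaus of a pairwise objective. Coordinate descent then reaches an exact local minimum in almost polynomial time on every graph, and in polynomial time up to degree $n^{O(1/\log\log n)}$.

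The polynomial bound for all graphs remains open. The factor $\log\log n$ enters our proof only through Lemma~\ref{lem:parse}, which uses nothing except the times at which each variable moves. It is also open whether the exponential dependence on $k$ is necessary. Finally, our method does not treat box-constrained quadratics with positive diagonal entries, where coordinates can stop in the interior.

\newpage
\appendix

\section{Detailed Proof of Main Theorem}\label{app:main}

We first set up words and cycles, state three lemmas, and derive Theorem~\ref{thm:main} from them. The lemmas are proved in the subsections that follow.

\subsection{General Framework}

A \textbf{move} is a triple $(i,a,b)$ with $i\in[n]$ and distinct $a,b\in[k]$. It changes variable $i$ from $a$ to $b$. A \textbf{word} is a non-empty sequence of moves in which each move of a variable starts from the value at which the previous move of that variable, if any, ended. The positions of a word of length $\ell$ are $0,\dots,\ell-1$. For an interval $I$ of positions, the restriction $\omega_I$ of a word $\omega$ is again a word. A word can be executed from any point that agrees with the first move of each variable that occurs in it.

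A \textbf{cycle} of variable $i$ is a non-empty set of moves of $i$, consecutive among the moves of $i$, whose last move ends at the value from which its first move started. A cycle has at least two moves. Any $k$ consecutive moves of $i$ pass through $k+1$ values, so they contain a cycle. The \textbf{vector} $\bc\in\mathbb{Z}^E$ of a cycle is defined by executing the word and letting $c_e$ be the total decrease of $g_e$ over the moves of the cycle. The next observation is due to \citet{etscheid} for Max-Cut and to \citet{bibak} for Max-$k$-Cut.

\begin{lemma}\label{lem:cycle}
The vector $\bc$ of a cycle of $i$ depends only on the part of the word from the first to the last move of the cycle. It vanishes on all terms that do not have $i$ as an endpoint. The moves of the cycle decrease $f$ by $\la\bc,\w\ra$ in total.
\end{lemma}

\begin{proof}
A move of $i$ changes only $u_i$ and the terms with endpoint $i$. The changes of $u_i$ sum to zero, because $i$ returns to its initial value. Let $e$ have endpoints $i$ and $j$. If $j$ does not move in this part of the word, the changes of $g_e$ also sum to zero, whatever the value of $j$. If $j$ does move, its value throughout this part can be read off its moves, and so can $c_e$.
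\end{proof}

A word is \textbf{$\epsilon$-slow} if the vector of each of its cycles satisfies $0<\la\bc,\w\ra\le\epsilon$. In particular, these vectors are all non-zero. If the moves of $\omega$ belong to the variables $i_0,\dots,i_{\ell-1}$, its \textbf{travel} is
\begin{equation*}
\trav(\omega)=\sum_{t=1}^{\ell-1}\dist(i_{t-1},i_t),
\end{equation*}
where $\dist$ is the distance in $G$, possibly infinite.

A \textbf{parse tree} on $\{0,\dots,\ell-1\}$ is a binary tree whose nodes are intervals. The root is the whole set, the leaves are the singletons, and every other node, as well as the root when $\ell\ge2$, is the disjoint union of its two children. A \textbf{parsed word} $(\omega,\cT)$ is a word with a parse tree on its positions.

Fix a set $S\subseteq[n]$. For $i\in S$, let $E_i$ be the set of terms with one endpoint $i$ and the other endpoint outside $S$. A cycle of $i$ is \textbf{visible} if $i\in S$ and its vector is non-zero on some term of $E_i$. A \textbf{test} of $(\omega,\cT)$ is a pair $(I,i)$ such that $I$ is a node of $\cT$, the word $\omega_I$ contains a visible cycle of $i$, and $\omega_J$ contains no visible cycle of $i$ for either child $J$ of $I$. Leaves have no tests. Let $\tau_S(\omega,\cT)$ be the number of tests.

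\begin{lemma}[Main lemma]\label{lem:main}
Assume \ref{as:main}. Fix $S\subseteq[n]$, an integer $L\ge1$, and numbers $\epsilon>0$ and $\beta\ge1$. With probability at least $1-Ln^2\beta\phi\epsilon$, every $\epsilon$-slow parsed word $(\omega,\cT)$ of length $\ell\le L$ satisfies
\begin{equation}\label{eq:main}
\beta^{\tau_S(\omega,\cT)}\le(8k^2)^\ell\,(2D)^{\trav(\omega)}.
\end{equation}
\end{lemma}

\begin{lemma}[Parsing]\label{lem:parse}
Let $\lambda\ge1$ be an integer and $\ell\le2^{2^\lambda}$. Let $P_1,\dots,P_n\subseteq\{0,\dots,\ell-1\}$ and $N=\sum_i|P_i|$. There are a parse tree and, for each $i$, a family $\cN_i$ of pairwise disjoint nodes, each containing at least two points of $P_i$, such that
\begin{equation*}
\sum_i|\cN_i|\ge\frac{N-2n}{4\lambda}.
\end{equation*}
\end{lemma}

\begin{lemma}[Reordering]\label{lem:reorder}
If there is an $\epsilon$-slow word of length $L$, then there is an $\epsilon$-slow word $\omega$ of length $\ell\in[L/n,L]$ with $\trav(\omega)\le2\ell$.
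\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L=4kn^2$, and let $\lambda$ and $\beta$ be as in the theorem. Note that $L\le2^{2^\lambda}$. Let $\mathcal{B}_\epsilon$ be the event that an $\epsilon$-slow word of length $L$ exists. We first show that
\begin{equation}\label{eq:plateau}
\Prob(\mathcal{B}_\epsilon)\le7Ln^2\beta\phi\epsilon.
\end{equation}

Fix $\w\in\mathcal{B}_\epsilon$. Lemma~\ref{lem:reorder} gives an $\epsilon$-slow word $\omega$ of length $\ell\in[4kn,L]$ with $\trav(\omega)\le2\ell$. Number the moves of each variable $i$ by $0,1,2,\dots$, and let $P_i$ be the set of positions of those whose number is divisible by $k-1$. Then $\sum_i|P_i|\ge\ell/k$. An interval that contains two points of $P_i$ contains $k$ consecutive moves of $i$, and hence a cycle of $i$. Lemma~\ref{lem:parse} gives a parse tree $\cT$ and families $\cN_i$ of total size
\begin{equation*}
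M\ge\frac{\ell/k-2n}{4\lambda}\ge\frac{\ell}{8k\lambda}.
\end{equation*}
For each $i$, choose one cycle of $i$ inside each node of $\cN_i$.

Now let $S$ be a uniformly random subset of $[n]$. Each chosen cycle has a non-zero vector, so it is visible with probability at least $1/4$. The number $V$ of visible chosen cycles thus has $0\le V\le M$ and $\E V\ge M/4$. It follows that $V\ge M/8$ with probability at least $1/7$.

A node that contains a visible cycle of $i$ contains a minimal such node, which gives a test of $i$. Disjoint nodes give different tests. Hence $\tau_S(\omega,\cT)\ge V$. If $V\ge M/8$, then
\begin{equation*}
\beta^{\tau_S(\omega,\cT)}\ge\beta^{\ell/(64k\lambda)}=(36k^2D^2)^\ell>(32k^2D^2)^\ell\ge(8k^2)^\ell(2D)^{\trav(\omega)}.
\end{equation*}
So for every $\w\in\mathcal{B}_\epsilon$, the conclusion of Lemma~\ref{lem:main} fails for at least a $1/7$ fraction of the sets $S$. For each fixed $S$ it fails with probability at most $Ln^2\beta\phi\epsilon$. Averaging over $S$ proves \eqref{eq:plateau}.

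Let $T$ be the greatest length of a descent sequence along which $f$ decreases by at most $\Delta$. Suppose $T\ge Lq$ for an integer $q\ge1$. Then some $L$ consecutive steps decrease $f$ by at most $\Delta/q$ in total. Each of these steps decreases $f$ strictly, so by Lemma~\ref{lem:cycle} they form a $(\Delta/q)$-slow word. With $A=7Ln^2\beta\phi\Delta$, inequality \eqref{eq:plateau} gives
\begin{equation*}
\Prob(T\ge Lq)\le A/q.
\end{equation*}
Taking $q=\lceil A/\delta\rceil$, we get $T\le L+LA/\delta$ with probability at least $1-\delta$. Since $LA=112k^2n^6\beta\phi\Delta$, this is the first claim.

If $\max f-\min f\le\Delta$, then $T$ is the length of the longest descent sequence. No point is visited twice, so $T<k^n$. Therefore
\begin{equation*}
\E T\le L+L\sum_{q=1}^{k^n}\Prob(T\ge Lq)\le L+LA(1+n\ln k).\qedhere
\end{equation*}
\end{proof}

\subsection{Main Lemma: Using the Same Randomness Many Times}

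The step below that integrates out the weights at a single variable is in the spirit of the cavity method for spin glasses \citep{talagrand}. We need no result from that theory.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
\textbf{Step 1: masses.}
Define $\kappa(i,j)=\frac12(2D)^{-\dist(i,j)}$, which is zero at infinite distance. At most $D^r$ vertices are at distance $r$ from $i$, so
\begin{equation}\label{eq:kappa}
\sum_{j\in[n]}\kappa(i,j)\le\frac12\sum_{r\ge0}2^{-r}=1.
\end{equation}
For a word $\omega$ with variables $i_0,\dots,i_{\ell-1}$, put
\begin{equation*}
\pi(\omega)=k^{-2\ell}\prod_{t=1}^{\ell-1}\kappa(i_{t-1},i_t)\ \ge\ (2k^2)^{-\ell}(2D)^{-\trav(\omega)}.
\end{equation*}
For each test $(I,i)$, select the visible cycle of $i$ in $\omega_I$ that ends first, taking the shortest one in case of a tie. Let $\bc(I,i)$ be its vector. Define the \textbf{mass} of a parsed word by
\begin{equation*}
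\mu(\omega,\cT)=\pi(\omega)\prod_{\text{tests }(I,i)}\beta\,\mathbf{1}\big[0<\la\bc(I,i),\w\ra\le\epsilon\big].
\end{equation*}
By Lemma~\ref{lem:cycle}, the tests at a node $I$ and their vectors depend only on $\omega_I$ and on how $I$ is split. They do not depend on $\w$ or on the rest of the word.

Let $\Omega_{\ell,j}$ be the finite set of all parsed words of length $\ell$ whose first move belongs to variable $j$. Put
\begin{equation*}
Z_\ell(j)=\sum_{\Omega_{\ell,j}}\mu,\qquad Z_\ell=\max_{j}Z_\ell(j).
\end{equation*}
These are random variables. Words of length one have no tests, so $Z_1\le1$.

\medskip\noindent\textbf{Step 2: omitting the tests at the root.}
Let $\ell\ge2$. For $0\le r\le n$, define $\mu^{(r)}$ in the same way as $\mu$, but omit the factors of the tests $(\mathrm{root},i)$ with $i>r$. Put $Z^{(r)}_\ell(j)=\sum_{\Omega_{\ell,j}}\mu^{(r)}$, so that $Z^{(n)}_\ell(j)=Z_\ell(j)$.

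A parsed word is determined by its left and right pieces $(\omega',\cT')$ and $(\omega'',\cT'')$. Its tests below the root are exactly the tests of these two pieces. If $i'$ is the last variable of $\omega'$ and $i''$ is the first variable of $\omega''$, then
\begin{equation*}
\mu^{(0)}(\omega,\cT)=\mu(\omega',\cT')\,\kappa(i',i'')\,\mu(\omega'',\cT'').
\end{equation*}
We sum over all pairs of pieces. Including the pairs whose concatenation is not a word only increases the sum. Summing over the right piece first and using \eqref{eq:kappa}, we obtain for every $\w$
\begin{equation}\label{eq:conv}
Z^{(0)}_\ell(j)\le\sum_{s=1}^{\ell-1}Z_s\,Z_{\ell-s}.
\end{equation}
No independence between the two pieces is used here.

\medskip\noindent\textbf{Step 3: restoring the root tests, one variable at a time.}
We claim that for all $\ell\ge2$ and $i,j\in[n]$,
\begin{equation}\label{eq:cavity}
\Prob\big(Z^{(i)}_\ell(j)>Z^{(i-1)}_\ell(j)\big)\le\beta\phi\epsilon.
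\end{equation}
If $i\notin S$ the two sums are equal, so assume $i\in S$. Let $\Omega'\subseteq\Omega_{\ell,j}$ consist of the parsed words for which $(\mathrm{root},i)$ is a test. This set is not random. Put
\begin{equation*}
X=\sum_{\Omega'}\mu^{(i)},\qquad Y=\sum_{\Omega'}\mu^{(i-1)}.
\end{equation*}
Outside $\Omega'$ we have $\mu^{(i)}=\mu^{(i-1)}$. Hence $Z^{(i)}_\ell(j)-Z^{(i-1)}_\ell(j)=X-Y$.

Consider a parsed word in $\Omega'$. Neither child of the root contains a visible cycle of $i$, so $i$ has no test below the root. Every test that appears in $\mu^{(i-1)}$ therefore belongs to some variable $i'\in S\setminus\{i\}$. Its vector is supported on terms with endpoint $i'$. None of these terms lies in $E_i$, because the endpoints of a term in $E_i$ are $i$ and a vertex outside $S$. So on $\Omega'$, the mass $\mu^{(i-1)}$ is a function of $\w_{-i}=(w_e)_{e\notin E_i}$ alone. The same is then true of $Y$.

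The vector $\bc=\bc(\mathrm{root},i)$ has a non-zero integer entry at some $e\in E_i$. Given all other weights, the condition $0<\la\bc,\w\ra\le\epsilon$ confines $w_e$ to an interval of length at most $\epsilon$. By \ref{as:main}, its probability given $\w_{-i}$ is at most $\phi\epsilon$. Summing over $\Omega'$ gives
\begin{equation*}
\E[X\mid\w_{-i}]\le\beta\phi\epsilon\cdot Y.
\end{equation*}
If $Y=0$, then $X=0$. If $Y>0$, Markov's inequality gives $\Prob(X>Y\mid\w_{-i})\le\beta\phi\epsilon$. This proves \eqref{eq:cavity}.

\medskip\noindent\textbf{Step 4: solving the recursion.}
Take a union bound in \eqref{eq:cavity} over $2\le\ell\le L$ and $i,j\in[n]$. With probability at least $1-Ln^2\beta\phi\epsilon$, we have $Z_\ell(j)\le Z^{(0)}_\ell(j)$ for all these $\ell$ and $j$. On this event, \eqref{eq:conv} gives
\begin{equation*}
Z_1\le1,\qquad Z_\ell\le\sum_{s=1}^{\ell-1}Z_sZ_{\ell-s}\quad(2\le\ell\le L).
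\end{equation*}
By induction, $Z_\ell$ is at most the Catalan number $C_{\ell-1}\le4^\ell$.

Finally, if $\omega$ is $\epsilon$-slow, all indicators in its mass equal one. Thus
\begin{equation*}
\pi(\omega)\,\beta^{\tau_S(\omega,\cT)}=\mu(\omega,\cT)\le Z_\ell\le4^\ell,
\end{equation*}
and \eqref{eq:main} follows from the lower bound on $\pi(\omega)$.
\end{proof}

\subsection{Finding a Parse Tree with Many Tests}

\begin{proof}[Proof of Lemma~\ref{lem:parse}]
Put $H=2^\lambda$, and regard the $P_i$ as subsets of $\{0,\dots,2^H-1\}$. A family of intervals is \emph{laminar} if any two of its members are nested or disjoint. For such a family and each $i$, take the largest number of pairwise disjoint members that each contain at least two points of $P_i$. The sum of these numbers over $i$ is the \emph{score} of the family. Let $M$ be the largest score of a laminar family.

Intersecting all members with $\{0,\dots,\ell-1\}$ keeps a family laminar and does not lower its score. The non-empty members can then be completed to a parse tree. It therefore suffices to prove
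\begin{equation}\label{eq:goal}
N-2n\le4\lambda M.
\end{equation}

A \emph{block of level $r$}, for $0\le r\le H$, is an interval $\{a2^r,\dots,(a+1)2^r-1\}$. Fix $i$, and list $P_i$ as $p_0<p_1<\dots<p_m$. For $1\le t\le m$, \emph{gap} $t$ is the pair $\{p_{t-1},p_t\}$. Its \emph{level} $r_t\in\{1,\dots,H\}$ is the level of the smallest block containing it. The point $p_t$ lies in the right half of its block of level $r_t$, and in the left half of its block of level $r_{t+1}$. Hence $r_t\ne r_{t+1}$.

An index $1\le t<m$ is a \emph{rise} if $r_t<r_{t+1}$, and a \emph{fall} otherwise. Summed over $i$, the number of rises and falls is at least $N-2n$. A \emph{run} is a maximal sequence of two or more consecutive gaps whose levels are monotone. A rise $t$ belongs to the unique increasing run that contains gaps $t$ and $t+1$. Likewise each fall belongs to a unique decreasing run. Different increasing runs have no gap in common.

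\medskip\noindent\textbf{Step 1: there are at most $2M$ runs in total.}
Call a gap a \emph{valley} if its level is smaller than the level of each neighboring gap. By maximality, the lowest gap of a run is a valley. Each valley is the lowest gap of at most two runs.

The smallest block containing a valley contains exactly two points of $P_i$. So the blocks of two different valleys of $P_i$ are not nested, and hence they are disjoint. The family of all blocks is laminar, so the total number of valleys is at most $M$.

\medskip\noindent\textbf{Step 2: classifying the rises.}
Let $g$ range over the $\lambda$ values $2,4,\dots,H$. A \emph{$g$-band} is a set of levels $\{b+1,\dots,b+g\}$ with $b\in\{0,g,\dots,H-g\}$. The \emph{width} of a rise $t$ is the least $g$ for which $r_t$ and $r_{t+1}$ lie in one $g$-band. We call this the band of $t$.

The level $r_t$ lies in the lower half of this band and $r_{t+1}$ lies in the upper half. An increasing sequence passes from the lower to the upper half of a given band at most once. Therefore two rises of the same width in the same run have different, and hence disjoint, bands.

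Call a rise \emph{final} if the level of the last gap of its run lies in its band. Each increasing run has at most one final rise of each width, and so at most $\lambda$ final rises.

\medskip\noindent\textbf{Step 3: for each $g$, there are at most $M$ non-final rises of width $g$ in total.}
For $b\in\{0,g,\dots,H-g\}$ and a position $p$, let $F(b,p)$ be the interval that starts at the beginning of the level-$b$ block containing $p$ and stops at the end of the level-$(b+g)$ block containing $p$. Let $\cF_g$ be the family of all these intervals.

The family $\cF_g$ is laminar. Two members with the same $b$ are suffixes of blocks of level $b+g$, so they are nested or disjoint. If $b<b'$, then $F(b,p)$ lies inside one block of level $b'$, while $F(b',p')$ is a union of blocks of level $b'$. Again they are nested or disjoint.

Let $t$ be a non-final rise of $P_i$ with band $\{b+1,\dots,b+g\}$, and assign to it the interval $F_t=F(b,p_t)$. Let $s\ge t+1$ be the last gap of its run whose level lies in this band. Since $t$ is not final, the run also contains gap $s+1$, and
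\begin{equation*}
b<r_t<r_{t+1}<\dots<r_s\le b+g<r_{s+1}.
\end{equation*}
The first inequality shows that $p_{t-1}$ lies before $F_t$. The middle ones show that $p_t,\dots,p_s$ lie in $F_t$. The last shows that $p_{s+1}$ lies after $F_t$. So the gaps of $P_i$ contained in $F_t$ are exactly $t+1,\dots,s$. This set is non-empty, lies in the run of $t$, and has all its levels in the band of $t$.

Two different non-final rises of $P_i$ of width $g$ have different runs or disjoint bands. Their intervals therefore contain disjoint non-empty sets of gaps, and cannot be nested. By laminarity the intervals are disjoint. Summing over $i$, the number of non-final rises of width $g$ is at most the score of $\cF_g$, which is at most $M$.

\medskip\noindent\textbf{Step 4: counting.}
By Steps 2 and 3, the number of rises is at most $\lambda M$ plus $\lambda$ times the number of increasing runs. The reflection $p\mapsto2^H-1-p$ preserves blocks and the value $M$, and it exchanges rises with falls. So the same bound holds for falls and decreasing runs. With Step 1,
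\begin{equation*}
N-2n\le2\lambda M+\lambda\cdot2M,
\end{equation*}
which is \eqref{eq:goal}.
\end{proof}

\subsection{Reordering the Moves}

\begin{proof}[Proof of Lemma~\ref{lem:reorder}]
Form a directed acyclic graph on the positions of the given word. It has an arrow $t\to s$ whenever $s<t$ and the variables at $s$ and $t$ are equal or adjacent in $G$. Every position is reachable from the last move of its own variable. Hence there is a position $t_0$ from which a set $U$ of $\ell\ge L/n$ positions is reachable, counting $t_0$ itself. Run a depth-first search from $t_0$, and let $\omega$ list the moves at the positions of $U$ in the order in which the search finishes them.

If $t\in U$ and $t\to s$, then $s\in U$. Since the graph is acyclic, the search finishes $s$ before $t$. It follows that $\omega$ contains an initial segment of the moves of each variable, in their original order. So $\omega$ is a word, and each of its cycles is a cycle of the original word.

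Now take a move of variable $i$ at a position in $U$. Among the moves of $i$ and its neighbors, those that precede it in $\omega$ are exactly those that precede it in the original word. When both words are executed from the same point, this move therefore sees the same values at $i$ and its neighbors, and changes each $g_e$ by the same amount. So each cycle of $\omega$ has the same vector as in the original word, and $\omega$ is $\epsilon$-slow.

The search walks along each of the $\ell-1$ arrows of its search tree twice, and it is at position $t$ when it finishes $t$. Each arrow joins variables at distance at most one in $G$. By the triangle inequality, $\trav(\omega)\le2(\ell-1)$.
\end{proof}

\section{Local Minima of Quadratics over the Box}\label{app:box}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
For a corner $\x$, put $a_i(\x)=\sum_{j\ne i}Q_{ij}x_j+b_i$, so that $\partial_if(\x)=a_i(\x)+Q_{ii}x_i$. Every vertex of $G$ has a neighbor, and there are finitely many corners. So almost surely all the numbers $a_i(\x)$ and $\partial_if(\x)$ are non-zero, and we assume this below.

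Suppose that a corner $\x$ satisfies
\begin{equation}\label{eq:strict}
x_i\,\partial_if(\x)<0\qquad\text{for all } i.
\end{equation}
Then for every $\y$ in the box,
\begin{equation*}
f(\y)-f(\x)=\sum_i|\partial_if(\x)|\,|y_i-x_i|+\frac12(\y-\x)\trans\Q(\y-\x).
\end{equation*}
This is positive for all $\y\ne\x$ close to $\x$. So \eqref{eq:strict} implies that $\x$ is a strict local minimum.

\medskip\noindent\textbf{Part 1.}
On the corners, $f$ satisfies \ref{as:main} with $k=2$, weights $Q_{ij}$ and $g_{ij}(\x)=x_ix_j$. The diagonal contributes a constant, so the range of $f$ on the corners is at most $2(nD/2+n)\le2nD$. By Theorem~\ref{thm:main}, the length $T_1$ of the longest descent sequence has $\E T_1\le\phi\, n^8D^{O(\log\log n)}$.

Flipping coordinate $i$ changes $f$ by $-2x_ia_i(\x)$. When the algorithm stops, we thus have $x_ia_i(\x)<0$ for all $i$. Since $Q_{ii}\le0$, this gives \eqref{eq:strict}.

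\medskip\noindent\textbf{Part 2.}
We use the two-step energy of \citet{goles},
\begin{equation*}
\Phi(\x,\y)=\x\trans\Q\y+\bb\trans(\x+\y).
\end{equation*}
Regard each pair $(x_i,y_i)\in\{\pm1\}^2$ as one variable with $k=4$ values. Then $\Phi$ satisfies \ref{as:main} on the same graph $G$, with weights $Q_{ij}$ and $g_{ij}=x_iy_j+x_jy_i$. Its range is at most $6nD$. By Theorem~\ref{thm:main}, the length $T_2$ of its longest descent sequence has $\E T_2\le\phi\, n^8D^{O(\log\log n)}$.

The function $\Phi$ is symmetric, and $\Phi(\cdot,\x^t)$ is affine with gradient $\nabla f(\x^t)$. Change $\x^{t-1}$ into $\x^{t+1}=-\sign(\nabla f(\x^t))$ one differing coordinate at a time. Each change strictly decreases $\Phi(\cdot,\x^t)$. If we keep the even iterates in the first argument of $\Phi$ and the odd iterates in the second, these changes for $t=1,2,\dots$ form a single descent sequence. Every $t$ with $\x^{t+1}\ne\x^{t-1}$ contributes at least one step to it. Hence $\x^{t+1}=\x^{t-1}$ for some $t\le T_2+1$.

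If $\Q\preceq0$, concavity gives
\begin{equation*}
f(\x^{s+1})\le f(\x^s)+\la\nabla f(\x^s),\x^{s+1}-\x^s\ra<f(\x^s)\qquad\text{whenever }\x^{s+1}\ne\x^s.
\end{equation*}
So $\x^{t+1}=\x^{t-1}$ forces $\x^{t+1}=\x^t$, which is \eqref{eq:strict} at $\x^t$. Taking $T=T_1+T_2+1$ completes the proof.
\end{proof}

\end{document}
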